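# Testing the isochore hypothesis at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of $n$ numbers is an $m$-mosaic if it is piecewise constant and every segment has length at least $m$. We determine how well this hypothesis can be tested when each entry is observed either with independent Gaussian noise of known variance, or through a bin of at least five independent letters. The alternative is that the sequence is far from all $m'$-mosaics, where $m'=\max\{2,\lceil\kappa m\rceil\}$ for a fixed $0<\kappa<1$. For all $n\ge3$ and $2\le m\le n$, the smallest detectable squared Euclidean distance is, up to constant factors,
$$\sqrt n+\min\bigl\{(n/m)^{4/5},\ n^{3/4}m^{-1/2}\bigr\}.$$
An explicit test attains this rate in linear time. The gap between $m'$ and $m$ is essential: if $m'=m\ge n^{1/5}$, the rate becomes $\sqrt n+n/m$, up to a factor $n^{o(1)}$.

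## 1 Introduction

Let $\theta=\theta_1\theta_2\cdots\theta_n$ be a sequence of real numbers, such as the expected guanine+cytosine (GC) content along a chromosome. Its *segments* are its maximal runs of equal values. We call $\theta$ an *$m$-mosaic* if no segment is shorter than $m$, and write $\mathcal M_m$ for the set of $m$-mosaics. A mosaic has at most $K=n/m$ segments. Piecewise constant profiles underlie much of DNA sequence segmentation [1], and a minimum spacing between changes is a common assumption in change-point analysis [2]. Segmentation methods generally take such a structure for granted and estimate it. Here we ask whether the data can refute it.

Our main result is the exact order of the smallest departure from a mosaic that can be detected. The hypothesis is $\theta\in\mathcal M_m$, with unknown boundaries and levels. Departure is measured by the squared distance from $\mathcal M_{m'}$, where $m'=\max\{2,\lceil\kappa m\rceil\}$ and $0<\kappa<1$ is fixed. In the two observation models of §1.1, the threshold has order
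$$
\rho(n,m)=\sqrt n+\min\bigl\{K^{4/5},\,n^{3/4}m^{-1/2}\bigr\}\asymp
\begin{cases}
n^{3/4}m^{-1/2}& 2\le m\le n^{1/6};\\
(n/m)^{4/5}& n^{1/6}\le m\le n^{3/8};\\
\sqrt n& n^{3/8}\le m\le n.
\end{cases}\tag{1}
$$
Theorem 1 gives a linear-time test that attains it, and Theorem 2 shows that no test does better. For comparison, estimating $K$ levels costs a squared error of order $K$ even when the boundaries are known. Thus, for $m\le n^{1/2-\delta}$ with fixed $\delta>0$, a mosaic can be refuted at a polynomially finer resolution than it can be estimated. Theorem 3 shows that this advantage disappears when $m'=m\ge n^{1/5}$.

The question comes from the isochore theory [3], which describes the genomes of warm-blooded vertebrates as mosaics of long regions of homogeneous GC content. Statistical objections to the theory [4] have been answered by disputing the models on which they rest [5]. Csűrös, Cheng, Grimm, Halawani and Landreau [6] argued that the debate needs a falsifiable model and hypothesis tests based on it. They proposed the uniform distribution on segmentations with minimum segment lengths, and gave linear-time inference algorithms, but no test. Our test controls its false rejection probability for every individual mosaic. It is therefore valid under their distribution, and under any other choice of classes, levels and length distribution that respects the minimum length (see §3.3 for boundaries at arbitrary letters).

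### 1.1 Model and model testing

We consider two kinds of data. In the *Gaussian model*, we observe independent $X_i\sim N(\theta_i,1)$. In the *letter model*, position $i$ is a bin of $\omega\ge5$ letters, coded as $+1$ for G or C and $-1$ for A or T. All letters are independent, and those in bin $i$ have mean $\theta_i/\sqrt\omega$, so that $|\theta_i|\le\sqrt\omega$. Some binning is unavoidable: with $\omega=1$, independent random signs $\theta_i$ produce the same data as $\theta=0$.

Let $d_m(\theta)=\min_{g\in\mathcal M_m}\|\theta-g\|^2$, and fix an error probability $0<\alpha\le1/4$.

**Definition 1.** *For $2\le m'\le m\le n$, the* detection threshold *$D(n,m,m')$ is the infimum of the numbers $D$ for which some (possibly randomized) test rejects with probability at most $\alpha$ whenever $\theta\in\mathcal M_m$, and with probability at least $1-\alpha$ whenever $d_{m'}(\theta)\ge D$.*

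Sharp results are available for detecting and locating individual changes [7], and there are confidence statements about the segments of a DNA sequence [8]. These concern inference within the piecewise constant model. For the simple hypothesis $\theta=0$, the threshold has order $\sqrt n$ [9]. The general method for a composite hypothesis is to fit the model and then test the residual, as in [10]. Combined with the known risk of least-squares segmentation (see [11, §4.2]), it gives $D=O(\sqrt n+K\log m)$. We know of no better earlier bound.

For hypotheses that only limit a count, little can be gained over this method. Carpentier and Verzelen [12] showed that testing whether a Gaussian mean has at most $k$ nonzero entries requires squared distance of order $k/\log(1+k/\sqrt n)$ when $\sqrt n<k\le n/2$. Canonne, Diakonikolas, Kane and Liu [13] showed that testing whether a distribution is a $k$-histogram needs, up to logarithms, at least as many samples as learning one.

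Enlarging the class from which the alternative must be distant goes back to Kearns and Ron [14]. We also use sample splitting, the classical localization argument for a single change (cf. [7]), and moment matching for lower bounds [15]. The main new ingredient is a way of bounding the distance from a step function by quadratic and quartic expressions that vanish on steps (Lemmas 2 and 4). Their estimates do not pay the price of estimating the step.

Throughout, intervals consist of integers. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\kappa$ and $\alpha$, except in §4.2, where they depend on $\delta$ and $\alpha$. Until §4.2, $m'=\max\{2,\lceil\kappa m\rceil\}$. Put
$$
\varepsilon=\min\{K^{-1/5},(m/K)^{1/4}\},\qquad s_0=\max\{\varepsilon,1/m\}.
$$
Then $\varepsilon\le s_0\le1$, and
$$
\rho=\rho(n,m)=\sqrt n+K\varepsilon,\qquad K\varepsilon^4s_0=1.\tag{2}
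$$

## 2 Distance from a mosaic

This section is deterministic. We reduce the distance from a mosaic to a sum of local distances from a single step, and then bound each of them by polynomials in $\theta$.

### 2.1 Reduction to single steps

Let $h=1+\lfloor(m-m')/5\rfloor$, so that $cm\le h\le m$. For $j\in\mathbb Z$, define the *window* $W_j=(jh,\ jh+m'+3h-2]$. Every interval with at most $m'+2h-1$ positions lies in some window.

The *left flank* of a window consists of the $h$ positions ending at its first position. The *right flank* consists of the $h$ positions starting at its last position. The window and its flanks form its *span*, which has $m'+5h-4\le m+1$ positions.

A *probe* is a window whose span lies in $[1,n]$, or one of the two intervals $[1,m]$ and $(n-m,n]$. Each of these two end probes serves as its own flanks and span. There are $O(K)$ probes, and each span meets $O(1)$ others.

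For a probe $W$, let $a$ and $b$ be the averages of $\theta$ on its left and right flanks, and set
$$
R_W=\min_t\Bigl\{\sum_{i\in W,\,i\le t}(\theta_i-a)^2+\sum_{i\in W,\,i>t}(\theta_i-b)^2\Bigr\},\qquad \mathcal R=\sum_WR_W .
$$
Either sum in the minimum may be empty.

**Lemma 1.** *If $\theta\in\mathcal M_m$, then $\mathcal R=0$. For every $\theta$, we have $d_{m'}(\theta)\le C\mathcal R$.*

*Proof.* A mosaic is constant on the end probes and has at most one jump in any span. If the jump is inside the window, the levels on its two sides are $a$ and $b$. Otherwise $\theta$ is constant on the union of the window and one flank. This proves the first claim.

For the second, extend $\theta$ to $\mathbb Z$, on each side by its average over the corresponding end probe. Let $R_-$ and $R_+$ be the values of $R_W$ for the end probes. On each $W_j$ we choose a function $g_j$ with at most one jump, and write $E_j=\sum_{i\in W_j}(\theta_i-g_j(i))^2$. If the span lies in $[1,n]$, take the minimizer defining $R_{W_j}$. Otherwise the span lies in $(-\infty,m]$ or in $(n-m,\infty)$, and we take the constant used in that extension. Then $\sum_jE_j\le C\mathcal R$.

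Call $j$ a *candidate* if $g_j$ jumps by $\delta_j\ne0$ between positions $t_j$ and $t_j+1$, where $0<t_j<n$ and $(t_j-h,t_j+h]\subseteq W_j$.

Suppose that $j,k$ are candidates with $|\delta_j|\le|\delta_k|$ and $0<|t_j-t_k|<m'$. Put $d=\min\{h,\lceil|t_j-t_k|/2\rceil\}$. The intervals $(t_j-d,t_j+d]$ and $(t_k-d,t_k+d]$ share at most one position and lie in a common window $W_l$. So $g_l$ is constant on one of them, say the one around $t_i$. Comparing $g_l$ with $g_i$ there gives $\delta_i^2d/2\le2(E_i+E_l)$. Consequently,
$$
\delta_j^2|t_j-t_k|\le C(E_j+E_k+E_l).\tag{3a}
$$
If a candidate has $t_j<m'$, then $t_j+h\le m$. Comparing $g_j$ with the left constant on $(t_j-h,t_j+h]$ gives
$$
\delta_j^2t_j\le C(E_j+R_-).\tag{3b}
$$
The symmetric bound holds at the right end.

Start with cuts at $0$ and $n$. Visit the candidates in decreasing order of $|\delta_j|$, and cut at $t_j$ if it is at distance at least $m'$ from all existing cuts. Then subdivide long pieces so that all lengths lie in $[m',2m')$. Let $D_j$ be the distance from $t_j$ to the nearest cut. Each error term on the right of (3) is used by $O(1)$ candidates, so $\sum_j\delta_j^2D_j\le C\mathcal R$.

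Write $V(U)=\min_z\sum_{i\in U}(\theta_i-z)^2$. Let $U$ be an interval of length $m'$ within a piece. Its enlargement by $h-1$ positions on both sides lies in some $W_j$. If $g_j$ is constant on $U$, then $V(U)\le E_j$. Otherwise $j$ is a candidate, and $U$ has at most $D_j$ positions on one side of the jump. In that case $V(U)\le2E_j+2\delta_j^2D_j$.

Every piece $P$ is the union of three such intervals, with the middle one overlapping each of the others in at least $m'/2$ positions. For two overlapping intervals $U,U'$ of this kind, the squared difference of the averages is at most $4(V(U)+V(U'))/m'$. Hence $V(P)$ is at most a constant times the sum of the three values $V(U)$. Each window is used $O(1)$ times because $m'\ge\kappa m$. Thus $d_{m'}(\theta)\le\sum_PV(P)\le C\mathcal R$. □

### 2.2 Polynomial bounds for a single step

Fix a probe and renumber its positions as $1,\dots,w$, where $w\le2m$. Put $\Delta=b-a$ and
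$$x_i=\theta_i-a,\qquad y_i=\theta_i-b\qquad(1\le i\le w).$$
Pad these sequences by $(x_i,y_i)=(0,-\Delta)$ for $i\le0$ and $(x_i,y_i)=(\Delta,0)$ for $i>w$. Thus $x_i-y_i=\Delta$ for all $i$.

For $t\in\mathbb Z$, let $v_t$ be the vector with entries $x_i$ for $i\le t$ and $y_i$ for $i>t$, and let $R(t)=\|v_t\|^2$. The minimum of $R(t)$ is $R=R_W$, attained at some $t_*\in[0,w]$. Since $\|v_t-v_{t_*}\|^2=\Delta^2|t-t_*|$,
$$
\Delta^2|t-t_*|\le4R(t),\qquad R(t)\le2R+2\Delta^2|t-t_*|.\tag{4}
$$
For an interval $I$, write $x(I)=|I|^{-1/2}\sum_{i\in I}x_i$, and define $y(I)$ likewise. By the Cauchy–Schwarz inequality,
$$
\max\{|x(I)|,|y(I)|\}\le|\Delta|\sqrt{|I|}+\sqrt R,\tag{5a}
$$
$$
\min\{|x(I)|,|y(I')|\}\le\sqrt R\qquad\text{if }\max I\le\min I'.\tag{5b}
$$
For (5b), note that $I\subseteq(-\infty,t_*]$ or $I'\subseteq(t_*,\infty)$. In particular, the products $x(I)y(I')$ in (5b) all vanish when $R=0$, wherever the jump may be.

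A first bound in terms of these products is
$$
\Delta^2R\le4H,\qquad\text{where}\quad H=\sum_{1\le i\le j\le w}x_i^2y_j^2.\tag{6}
$$
To see it, let $t+1$ be the first position of the probe with $|x_{t+1}|\ge|\Delta|/2$, or let $t=w$ if there is none. Then $\Delta^2x_i^2\le4x_i^2y_i^2$ for $1\le i\le t$, and $\Delta^2y_j^2\le4x_{t+1}^2y_j^2$ for $t<j\le w$.

Estimates of $H$ are too noisy unless $m$ is very small. We need a bound with fewer products. Let $\tau\in[0,w]$, let $L$ be zero or a power of two, and put $J=(\tau-L,\tau+L]$. Define
$$
Q=\langle v_{\tau+L},v_{\tau-L}\rangle=\sum_{i\le\tau-L}x_i^2+\sum_{i\in J}x_iy_i+\sum_{i>\tau+L}y_i^2 .
$$
For powers of two $k\le L$, the *cells of size $k$* are the intervals $I_{k,j}=(\tau+jk,\tau+(j+1)k]$ contained in $J$. A *pair of size $k$ and index $j$* is $(I_{k,j},I_{k,j+o})$, where the offset $o$ is $1$ or $2$. For $k=1$ we also allow $o=0$.

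The quadratic form $Q$ vanishes on every exact step located in $[\tau-L,\tau+L]$, but it can be negative on a gradual transition. The next lemma shows that a few pairs of each size make up the deficit.

**Lemma 2.** *There are $t\in[\tau-L,\tau+L]$ and numbers $u_k\ge0$, one for each cell size, such that $R(t)\le Q+\sum_ku_k$ and*

1. *$u_k\le4|\Delta|\sqrt{kR(t)}$;*
2. *$u_k$ is bounded by a sum of at most eight terms $|x(I)y(I')|$, where each $(I,I')$ is a pair of size $k$ whose index satisfies $|j|\le|t-\tau|/k+4$.*

*Proof.* If $L=0$, take $t=\tau$. Otherwise we shrink an interval, initially $J$, that consists of at most four cells of one size $k$. If it has exactly two cells and $k>1$, we split them into four cells of size $k/2$.

In all other cases, let $I$ and $I'$ be its first and last cells. Let $I''$ be its second cell if it has at least three, and let $I''=I$ otherwise. Both $(I,I'')$ and $(I'',I')$ are pairs. Since $x(I'')-y(I'')=\Delta\sqrt k$,
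$$
|\Delta|\sqrt k\,\min\{|x(I)|,|y(I')|\}\le|x(I)y(I'')|+|x(I'')y(I')|.\tag{7}
$$
If $|x(I)|\le|y(I')|$, remove $I$ and assign it to the left. Otherwise remove $I'$ and assign it to the right.

Eventually the interval is empty, and some $t$ separates the left cells from the right ones. From $x_i^2=x_iy_i+\Delta x_i$ and $y_i^2=x_iy_i-\Delta y_i$ we obtain
$$
R(t)=Q+\Delta\sum_{I\text{ left}}\sqrt{|I|}\,x(I)-\Delta\sum_{I'\text{ right}}\sqrt{|I'|}\,y(I').
$$
Let $u_k$ be the sum of the absolute values of the terms of size $k$. There are at most four of them. The Cauchy–Schwarz inequality gives the first claim. The second follows from (7), because $t$ lies between the endpoints of each successive interval. □

## 3 Algorithm for testing

We first split the data into five independent vectors $Y^{(0)},\dots,Y^{(4)}$ with independent entries, satisfying
$$
\mathbb E\exp\bigl(u(Y^{(r)}_i-\theta_i)\bigr)\le\exp(9u^2/2)\qquad(u\in\mathbb R).\tag{8}
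$$
In the Gaussian model, draw independent $N(0,5\,\mathrm{Id})$ vectors $\zeta^{(0)},\dots,\zeta^{(4)}$ with average $\bar\zeta$, and put $Y^{(r)}=X+\zeta^{(r)}-\bar\zeta$. In the letter model, take five disjoint groups of $\lfloor\omega/5\rfloor$ letters in each bin, and multiply their averages by $\sqrt\omega$.

A superscript $(r)$ will mean that a quantity is computed from $Y^{(r)}$ in place of $\theta$. The vector $Y^{(0)}$ is a *pilot*, which selects the polynomial to be estimated. The other four vectors estimate it without bias.

For each probe, let $\tau\in[0,w]$ minimize $R^{(0)}(t)$, and put
$$
G=\Delta^2+1/m,\qquad \hat G=(\Delta^{(0)})^2+1/m,\qquad \Lambda=As_0^{-1/5}.
$$
The constant $A\ge1$ is chosen in §3.2. Let $L$ be the largest of $1,2,4,\dots$ not exceeding $\min\{\Lambda/\hat G,4m\}$, or $0$ if there is none. A pair of size $k$ and index $j$ has *strength* $s=\hat Gk$ and weight
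$$
\lambda=\frac{\varepsilon^{-1}(s/s_0)^{1/4}}{1+|j|\min\{s,1\}}\quad\text{if }s\ge s_0,\qquad\lambda=0\quad\text{otherwise}.
$$
Call the probe *special* if $m\le\varepsilon^{-1/3}$ and $\Lambda/\hat G<4m$, and *regular* otherwise. With
$$\Pi(I,I')=x^{(1)}(I)\,x^{(2)}(I)\,y^{(3)}(I')\,y^{(4)}(I'),$$
its statistic is
$$
T_W=\begin{cases}
\bigl\langle v^{(1)}_{\tau+L},v^{(2)}_{\tau-L}\bigr\rangle+\displaystyle\sum_{\text{pairs}}\lambda\,\Pi(I,I')&\text{if it is regular};\\[2mm]
\hat G^{-1}\displaystyle\sum_{1\le i\le j\le w}\Pi(\{i\},\{j\})&\text{if it is special}.
\end{cases}\tag{9}
$$
For a special probe, the cells are understood to be the singletons of $[1,w]$. The pilot raises an *alarm* if some cell $I$ of some probe satisfies
$$
\max\{|x^{(0)}(I)|,|y^{(0)}(I)|\}>|\Delta^{(0)}|\sqrt{|I|}+2B\sqrt{\log n}.
$$
**The test rejects if there is an alarm or if $\sum_WT_W>C_1\rho$.** The constants $B$ and $C_1$ are also chosen in §3.2.

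A probe has $O(m)$ cells and pairs. With prefix sums, $\tau$, the alarm condition and either line of (9) take $O(m)$ operations. The total is $O(n)$ once the five vectors are formed.

### 3.1 Mean of the statistic

**Lemma 3.** *For each probe there is a variable $Z\ge1$, determined by $\theta$ and $Y^{(0)}$, such that*
$$
m(\Delta^{(0)}-\Delta)^2\le Z,\qquad G/Z\le\hat G\le ZG,\qquad G|\tau-t_*|\le16R+Z.
$$
*It satisfies $\mathbb P\{Z>z\}\le Ce^{-cz}$, with constants depending only on $\kappa$.*

*Proof.* Let $\phi=|a^{(0)}-a|+|b^{(0)}-b|$. The flanks have at least $cm$ positions, so $m\phi^2$ has an exponential tail by (8). The first two claims hold as soon as $Z\ge2+2m\phi^2$.

Suppose $\tau=t_*+k$ with $k>0$. The other case is symmetric. Minimality of $\tau$ gives
$$
0\ge R^{(0)}(\tau)-R^{(0)}(t_*)=k(\Delta^{(0)})^2+2\Delta^{(0)}\sum_{t_*<i\le\tau}y_i^{(0)} .
$$
With $S_l=\sum_{t_*<i\le t_*+l}(Y_i^{(0)}-\theta_i)$, it follows that $|\Delta|k\le2\sqrt{kR}+2|S_k|+3k\phi$. Multiply by $|\Delta|$ and apply the arithmetic–geometric mean inequality to the first and last terms:
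$$
\Delta^2k/4\le4R+9w\phi^2+\max_{0\le l\le w-t_*}\bigl(2|\Delta S_l|-\Delta^2l/4\bigr).
$$
For $u=\pm\Delta/36$, the process $\exp(uS_l-9u^2l/2)$ is a nonnegative supermartingale. By Ville's maximal inequality, the last maximum exceeds $72z$ with probability at most $2e^{-z}$. Since $Gk\le\Delta^2k+2$, the third claim follows. □

Let $\mu_W=\mathbb E[T_W\mid Y^{(0)}]$. For a special probe, $\mu_W=H/\hat G$. For a regular one, $\mu_W=Q+F$, where $F=\sum_{\text{pairs}}\lambda\,x(I)^2y(I')^2$.

**Lemma 4.** *If $R=0$, then $0\le\mu_W\le C\varepsilon Z^{31}$. For every $\theta$,*
$$\mu_W\ge\frac R{16}\,\mathbf 1\{Z\le A/24\}-C\varepsilon Z^2.$$

*Proof.* Let $R=0$. Then $H=F=0$ by (5b), and $Q=\Delta^2\max\{|\tau-t_*|-L,0\}\le Z$. Only a regular probe with $|\tau-t_*|>L$ needs attention. There $L<2m$, so $\Lambda/\hat G<4m$. Regularity forces $m>\varepsilon^{-1/3}$, and hence $\Lambda\ge\varepsilon^{-1/15}$. On the other hand,
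$$\Lambda<2\hat G(L+1)\le2\hat G|\tau-t_*|\le2Z^2.$$
Therefore $1\le\varepsilon(2Z^2)^{15}$, which proves the first claim.

Now let $\theta$ be arbitrary. For a special probe, $\mu_W\ge0$ and $m\hat G>A/4$. If $Z\le A/24$, then $\hat G\le2\Delta^2+3Z/m\le2\Delta^2+\hat G/2$. So $\hat G\le4\Delta^2$, and (6) gives $\mu_W\ge R/16$.

For a regular probe, apply Lemma 2. Every strength is at least $1/m$, so $s<s_0$ implies $\hat Gk<\varepsilon$. By the first bound of Lemma 2 and $\Delta^2\le Z\hat G$,
$$
\sum_{k:\,s<s_0}u_k\le C\sqrt{\varepsilon ZR(t)} .
$$
For the remaining sizes, use the second bound of Lemma 2 and the inequality $|p|\le\lambda p^2/8+2/\lambda$. The pairs involved have $|j|\min\{s,1\}\le\hat G|t-\tau|+4$. Summing the geometric series $\sum(s_0/s)^{1/4}$ gives
$$
\sum_{k:\,s\ge s_0}u_k\le F+C\varepsilon\bigl(1+\hat G|t-\tau|\bigr).
$$
We have $\hat G|t-\tau|\le\hat GL\le\Lambda$. By (4), Lemma 3 and $|t-t_*|\le6m$, we also have $\hat G|t-\tau|\le CZR(t)+CZ^2$. Together these give
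$$\hat G|t-\tau|\le C\sqrt{\Lambda ZR(t)}+CZ^2.$$
As $\varepsilon\Lambda\le A$, we conclude that
$$
R(t)\le Q+F+C\sqrt{\varepsilon ZR(t)}+C\varepsilon Z^2\le\mu_W+\tfrac12R(t)+C\varepsilon Z^2 .
$$
The claim follows from $R\le R(t)$. □

### 3.2 Variance and error probabilities

All cells, and the supports of $v_{\tau\pm L}$, lie in $(-4m,6m]$. On this range, the linear maps $\theta\mapsto x$ and $\theta\mapsto y$ have bounded operator norm, because the flanks have at least $cm$ positions. So the covariance matrices of $x^{(r)}$ and $y^{(r)}$ on this range are at most $C_0\,\mathrm{Id}$ for a constant $C_0$. The same holds for $v_t^{(r)}$ with fixed $t\in[-4m,6m]$.

Let $\mathcal E$ be the event that, for all probes and all intervals $I\subseteq(-4m,6m]$, the pilot estimates of $x(I)$, $y(I)$ and $\Delta\sqrt{|I|}$ have error at most $B\sqrt{\log n}$. There are $O(n^2)$ such estimates. By (8) and a union bound, we can fix $B$ so that $\mathbb P(\mathcal E)\ge1-\alpha/8$.

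On $\mathcal E$, a mosaic raises no alarm, by (5a). For any $\theta$, if $\mathcal E$ holds and there is no alarm, then every cell satisfies
$$
\max\{|x(I)|,|y(I)|\}\le|\Delta|\sqrt{|I|}+\min\bigl\{\sqrt R,\,4B\sqrt{\log n}\bigr\}.\tag{10}
$$

**Lemma 5.** *If (10) holds for all cells of a probe, then*
$$\operatorname{Var}(T_W\mid Y^{(0)})\le Cm+CK\varepsilon^2Z^2(1+R\log^2n).$$

*Proof.* Condition on the pilot. Consider a product $\Pi(I,I')$ in (9) with cells of size $k$, and put $p=x(I)$ and $q=y(I')$. Its variance is at most
$$
\sigma^2(I,I')=(p^2+C_0)^2(q^2+C_0)^2-p^4q^4\le C(1+p^2+q^2)^2\bigl(1+\min\{p^2,q^2\}\bigr).
$$
By (5b) and (10),
$$
\sigma^2(I,I')\le C(1+\Delta^2k)^2(1+R\log^2n).\tag{11}
$$
Recall from (2) that $K\varepsilon^2=\varepsilon^{-2}s_0^{-1}$.

For a special probe, add the standard deviations of the $O(m^2)$ terms and use $(1+\Delta^2)/\hat G\le m+Z$. The variance is at most $Cm^6Z^2(1+R\log^2n)$, and $m^6\le\varepsilon^{-2}\le K\varepsilon^2$.

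For a regular probe, the inner product in (9) has variance at most $C(m+R(\tau+L)+R(\tau-L))$. By (4) and Lemma 3, this is at most $C(m+R+Z\Lambda)$, which is within the claimed bound.

For the quartic part, fix a size $k$ and an offset. Let $\mathbf p$ and $\mathbf q$ be the vectors of the values $x(I)$ and $y(I')$ over these pairs. Cells of one size are disjoint, so the estimates of $\mathbf p$ and $\mathbf q$ have covariance at most $C_0\,\mathrm{Id}$. By independence, the second-moment matrix of the products $\Pi(I,I')$ is the entrywise product of four second-moment matrices. By the Schur product theorem, it is bounded in the semidefinite order by
$$
(\mathbf{pp}^{\mathsf T}+C_0\mathrm{Id})\circ(\mathbf{pp}^{\mathsf T}+C_0\mathrm{Id})\circ(\mathbf{qq}^{\mathsf T}+C_0\mathrm{Id})\circ(\mathbf{qq}^{\mathsf T}+C_0\mathrm{Id}).
$$
Subtracting the outer product of the means leaves the diagonal matrix with entries $\sigma^2(I,I')$. These pairs therefore contribute a variance of at most $\sum\lambda^2\sigma^2(I,I')$.

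Now $\Delta^2k\le Zs$ and $\sum_j\lambda^2\le C\varepsilon^{-2}(s/s_0)^{1/2}/\min\{s,1\}$. By (11), the contribution is at most
$$
CK\varepsilon^2Z^2(1+R\log^2n)\times\begin{cases}(s_0/s)^{1/2}&s_0\le s\le1;\\(s/\Lambda)^{5/2}&1<s\le\Lambda.\end{cases}
$$
The strength doubles from one size to the next, so the square roots of the last factors have a bounded sum. Adding standard deviations over sizes and offsets finishes the proof. □

We can now state the upper bound.

**Theorem 1.** *Fix $0<\kappa<1$ and $0<\alpha\le1/4$. There are constants $A,B,C_1,C_2$ such that the following holds in the Gaussian and letter models, for all $2\le m\le n$ and $m'=\max\{2,\lceil\kappa m\rceil\}$. The test rejects with probability at most $\alpha$ if $\theta\in\mathcal M_m$, and with probability at least $1-\alpha$ if $d_{m'}(\theta)\ge C_2\,\rho(n,m)$. The number of arithmetic operations is linear in the size of the data.*

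*Proof.* Write $Z_W$ for the variable of Lemma 3. Choose $A$ so that $\mathbb P\{Z_W>A/24\}\le\alpha/16$. By Markov's inequality, with probability at least $1-\alpha/2$, the event $\mathcal E$ holds together with
$$
\sum_WZ_W^{31}\le CK,\qquad\sum_WR_WZ_W^2\le C\mathcal R,\qquad\sum_WR_W\mathbf 1\{Z_W>A/24\}\le\mathcal R/2 .
$$
Condition on such a pilot. An alarm cannot occur for a mosaic, and it gives the correct answer under the alternative. So assume there is none.

Probes with disjoint spans have conditionally independent statistics, and each span meets $O(1)$ others. By Lemma 5, the conditional variance of $T=\sum_WT_W$ is at most
$$C\bigl(n+K^2\varepsilon^2+K\varepsilon^2\mathcal R\log^2n\bigr).$$
Since $K\varepsilon^5\le1$, we have $K\varepsilon^2\le(K\varepsilon)^{3/4}\le\rho^{3/4}$. Also $\log^2n\le C\rho^{1/4}$. Thus the variance is at most $C(\rho^2+\rho\mathcal R)$.

For a mosaic, $\mathcal R=0$, and the conditional mean of $T$ is at most $C\rho$ by Lemma 4. For large $C_1$, Chebyshev's inequality bounds the conditional rejection probability by $\alpha/2$.

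Under the alternative, the conditional mean is at least $\mathcal R/32-C\rho$, and $\mathcal R\ge cC_2\rho$ by Lemma 1. For large $C_2$, Chebyshev's inequality bounds the conditional acceptance probability by $\alpha/2$. □

### 3.3 Boundaries inside bins

In the model of [6], a segment may end at any letter. The bound on false rejections extends to that case.

**Proposition 1.** *Let $\omega=5$, and form $Y^{(0)}_i,\dots,Y^{(4)}_i$ from the letters of bin $i$ in their natural order. Suppose that the letters are independent, and that their GC probability is piecewise constant with segments of at least $5(m+1)$ letters. If the constant $C_1$ is large enough, the test rejects with probability at most $\alpha$.*

*Proof.* A span contains at most one boundary. Let $t_r$ be the number of bins of the probe whose letter $r$ precedes it, with $t_r=0$ if there is no boundary. The mean of $Y^{(r)}$ has $R=0$, attained at $t_r$, and $t_0\ge t_1\ge\dots\ge t_4\ge t_0-1$.

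The five means are bounded and differ in at most one bin of the span. Their values of $\Delta$ thus differ by $O(1/m)$, and their values of $G$ are bounded and agree within constant factors. Apply Lemma 3 to the mean of $Y^{(0)}$. After multiplying $Z$ by a constant, we have $G/Z\le\hat G\le ZG$ and $G|\tau-t_r|\le Z$ for all five values of $G$ and all $r$.

In each product $\Pi(I,I')$, either $I\subseteq(-\infty,t_2]$ and the first two factors have mean zero, or $I'\subseteq(t_2,\infty)$ and the last two do. Likewise, $x_i^{(1)}y_i^{(2)}$ has mean zero. So $\mu_W=0$, unless the probe is regular and $t_1$ or $t_2$ is farther than $L$ from $\tau$. In that case $|\mu_W|\le CZ$, and $1\le\varepsilon(2Z^2)^{15}$ as in Lemma 4.

In the Schur product argument, two of the four means vanish, and the squares of the others are at most $Zs$. The diagonal entries are therefore at most $C(1+Zs)^2$. The means of $v^{(1)}_{\tau+L}$ and $v^{(2)}_{\tau-L}$ have squared norm at most $CZ\Lambda$. Hence the bound of Lemma 5 holds with $R=0$. The alarm involves only $Y^{(0)}$, so the proof of Theorem 1 for mosaics applies. □

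## 4 Lower bounds

For a finitely supported signed measure $\nu$ on $\mathbb R^d$, define
$$
\|\nu\|_*^2=\iint e^{\langle\theta,\theta'\rangle}\,d\nu(\theta)\,d\nu(\theta')=\sum_\beta\frac1{\beta!}\Bigl(\int\theta^\beta d\nu\Bigr)^2,
$$
where $\beta$ runs over multi-indices. The second expression shows that $\|\cdot\|_*$ obeys the triangle inequality.

Suppose that two distributions $\pi,\pi'$ on the unit ball have equal moments of all orders below $p\ge1$. Suppose also that the coordinates outside a set $\Gamma$ take the same fixed values under both, and that $\sum_{i\in\Gamma}\theta_i^2\le s$ on both supports. Expanding the exponential in the coordinates of $\Gamma$ gives
$$
\|\pi-\pi'\|_*^2\le4e\sum_{k\ge p}\frac{\min\{s,1\}^k}{k!}\le20s^p.\tag{12}
$$

We build priors by filling $N$ disjoint blocks of $\theta$ independently, all from $\pi_0$ or all from $\pi_1$. Both distributions are finitely supported in the unit ball. Entries outside the blocks are fixed and common to the two priors.

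**Lemma 6.** *Suppose that $\pi_0(\{0\})\ge1/2$ and $N\|\pi_1-\pi_0\|_*^2\le1/100$. Suppose that the first prior is supported on $\mathcal M_m$, and that $d_{m'}(\theta)\ge D$ with probability at least $9/10$ under the second. Then $D(n,m,m')\ge D$ in both models.*

*Proof.* Take likelihood ratios within a block with respect to $\theta=0$. The inner product of the ratios for $\theta$ and $\theta'$ is $e^{\langle\theta,\theta'\rangle}$ in the Gaussian model. In the letter model it is $\prod_i(1+\theta_i\theta_i'/\omega)^\omega$, whose coefficient of $\theta^\beta\theta'^\beta$ lies in $[0,1/\beta!]$.

In either case, the ratios $f_0,f_1$ of the two mixtures satisfy $\mathbb E_0(f_1-f_0)^2\le\|\pi_1-\pi_0\|_*^2$. As $f_0\ge1/2$, the $\chi^2$-divergence in one block is at most $1/(50N)$. Over all blocks it is at most $e^{1/50}-1$, so the total variation distance is below $1/10$. A test as in Definition 1 would separate the two mixtures by at least $\frac9{10}\cdot\frac34-\frac14>\frac1{10}$. □

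### 4.1 Split boundaries

The exponent $4/5$ arises from boundaries that are split into two half-steps. A split of squared size $\varepsilon$ can be hidden from the first three moments, which leaves a divergence of order $\varepsilon^4$. Its location can also be hidden among about $1/s_0$ cells, which reduces the divergence to $\varepsilon^4s_0$. Over $K$ boundaries, this is the balance in (2).

**Theorem 2.** *Fix $0<\kappa<1$ and $0<\alpha\le1/4$. In the Gaussian and letter models, for all $n\ge3$, $2\le m\le n$ and $m'=\max\{2,\lceil\kappa m\rceil\}$,*
$$c\,\rho(n,m)\le D(n,m,m')\le C\rho(n,m).$$

*Proof.* The upper bound is Theorem 1.

For the term $\sqrt n$, take $N=\lfloor n/3\rfloor$ blocks of length three. They are zero under $\pi_0$ and $(0,\pm\eta,0)$, with a random sign, under $\pi_1$. By (12) with $p=2$, we may take $\eta^2=c/\sqrt n$. In a 2-mosaic, each entry equals one of its neighbors. So $d_{m'}(\theta)\ge N\eta^2/2\ge c\sqrt n$, and Lemma 6 applies. This part holds for every $m'\ge2$.

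For the term $K\varepsilon$, we may assume that $K$ exceeds a large constant. Take $N=\lfloor K/3\rfloor$ blocks of length $3m$, and put the leftover positions at the front, with value zero. For a small constant $c_0$, set
$$\ell=\max\{1,\lfloor\varepsilon m'/2\rfloor\},\qquad\eta^2=c_0\varepsilon/\ell.$$
Then $\kappa\varepsilon m/4\le\ell\le ms_0$ and $2\ell\le m'$. Mark $q=\lfloor m/\ell\rfloor\ge1/(2s_0)$ disjoint cells of length $\ell$ in the middle third of a block.

With probability $1/2$, the block is zero. Otherwise choose a cell uniformly. The block is $0$ before the cell, $\eta(1+\zeta)$ on it, and $2\eta$ after it. Under $\pi_0$, $\zeta$ is a random sign, so the whole sequence is an $m$-mosaic. Under $\pi_1$, $\zeta$ takes the values $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. The two laws of $\zeta$ have the same first three moments. A block has squared norm at most $18m\eta^2\le72c_0/\kappa\le1$.

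Let $\nu_j$ be the difference between the two laws given cell $j$, so that $\pi_1-\pi_0=\frac1{2q}\sum_j\nu_j$. If $j<j'$, every vector in the support of $\nu_{j'}$ vanishes on cell $j$. Since $\nu_j$ has total mass zero, $\iint e^{\langle\theta,\theta'\rangle}d\nu_j\,d\nu_{j'}=0$. By (12), $\|\nu_j\|_*^2\le20(9\ell\eta^2)^4$. Consequently,
$$
N\|\pi_1-\pi_0\|_*^2\le CK(c_0\varepsilon)^4s_0=Cc_0^4,
$$
which is at most $1/100$ for small $c_0$.

Consider a nonzero block with $\zeta=0$. It has two jumps of size $\eta$, at some $t$ and $t+\ell$. With $d=\lceil\ell/2\rceil$, the intervals $(t-d,t+d]$ and $(t+\ell-d,t+\ell+d]$ share at most one position. Together they cover at most $2\ell+1\le m'+1$ consecutive positions. Any $m'$-mosaic is therefore constant on one of them, and has squared error at least $\eta^2d/2\ge c_0\varepsilon/4$ there.

Under $\pi_1$, a block is of this kind with probability $3/8$. For large $K$, at least $N/4$ blocks are, with probability at least $9/10$. Lemma 6 gives $D(n,m,m')\ge cK\varepsilon$. □

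### 4.2 The exact cutoff

Theorem 2 allows $\kappa$ to be any constant below one. At $m'=m$, a new obstruction appears. A chain of segments may be too short by a single position, and repairing it may require deleting a whole boundary. Whether this is necessary depends on all boundaries of the chain being present, which moments of low order do not reveal.

**Theorem 3.** *Fix $\delta>0$ and $0<\alpha\le1/4$. In the Gaussian and letter models, for $n\ge3$ and $\max\{2,n^{1/5}\}\le m\le n$,*
$$c\bigl(\sqrt n+K^{1-\delta}\bigr)\le D(n,m,m)\le C\bigl(\sqrt n+K\log m\bigr).$$

*Proof.* The upper bound is the standard one mentioned in §1.1. Let $\hat\theta\in\mathcal M_m$ be a least-squares fit to $Y^{(0)}$. If $\theta\in\mathcal M_m$, then $\hat\theta-\theta$ lies in one of at most $(em)^K$ fixed subspaces of dimension at most $K+1$. Its norm is at most twice that of the projection of the noise onto this subspace. By (8) and a union bound over nets of their unit spheres, $\|\hat\theta-\theta\|^2\le CK\log m$ with probability at least $1-\alpha/2$.

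For every $\theta$, the statistic $\langle Y^{(1)}-\hat\theta,Y^{(2)}-\hat\theta\rangle$ has conditional mean $\|\theta-\hat\theta\|^2\ge d_m(\theta)$ and conditional variance at most $C(n+\|\theta-\hat\theta\|^2)$. Chebyshev's inequality gives the upper bound.

For the lower bound, the term $\sqrt n$ was obtained in Theorem 2, so we may assume that $K$ is large. Fix an integer $q\ge\max\{2,1/\delta\}$. Take $N=\lfloor K/(2q+3)\rfloor$ blocks of length $(2q+1)m-1$, each with at least $m$ outside positions on either side. All outside positions have value $1$. Put $\eta^2=c_0K^{-1/q}/m$, where $c_0$ is small enough that all blocks below lie in the unit ball and $2q\eta\le1/2$.

Within a block, let $t_i=im$ for $1\le i\le q$ and $t_i=im-1$ for $q<i\le2q$. These points cut the block into pieces of length $m$, except for a central piece of length $m-1$. For $u\in\{0,1\}^{2q}$, define
$$\theta^u_j=\eta\sum_iu_i\mathbf 1\{j>t_i\}.$$
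Call $u$ *loose* if both of its halves contain a zero. For such $u$, let $i_-$ be the last zero of the first half and $i_+$ the first zero of the second. With $\mathbf e_j$ denoting the unit vectors, put
$$
\theta^{u,z}=\theta^u+\eta z_1\sum_{i_-<i\le q}\mathbf e_{t_i}-\eta z_2\sum_{q<i<i_+}\mathbf e_{t_i+1}\qquad(z\in\mathbb R^2).
$$
Setting $z_1=1$ moves the jumps between $i_-$ and the center one position to the left. Setting $z_2=1$ does the mirror image. If $z\in\{(1,0),(0,1),(1,1)\}$, all segments have length at least $m$. Indeed, the central piece is either merged with a neighbor or gains a position, and only a segment of length at least $2m$ can lose one.

Under $\pi_0$, the block is zero with probability $1/2$. Otherwise it is $\theta^{u,z}$, with $u$ uniform among loose vectors and $z$ independent and uniform on those three points. This prior is supported on $\mathcal M_m$. We obtain $\pi_1$ in two steps.

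First, let $\bar z=(\frac23,\frac23)$ be the mean of $z$. Replace $z$ by $\bar z+\zeta(z-\bar z)$, where $\zeta$ is independent and takes the values $-2,0,2$ with probabilities $\frac1{16},\frac34,\frac3{16}$. Since $\mathbb E\zeta^2=\mathbb E\zeta^3=1$, all moments of $z$ up to order three are preserved. The point $(0,0)$ now has probability $1/48$. Call the resulting distribution $\pi'$. For each $u$, at most $2q$ coordinates depend on $z$, and they are $O(\eta)$. By (12) and the triangle inequality,
$$\|\pi'-\pi_0\|_*^2\le C\eta^8.$$
Moreover, $\pi'$ gives mass at least $\gamma=4^{-q}/96$ to every $\theta^u$ with $u$ loose.

Second, let $\sigma$ be the signed measure on $\{0,1\}^q$ that gives mass $(-1)^{k+1}$ to each vector with $k\ge1$ zeros. An alternating sum over the cube annihilates polynomials of degree below $q$. So $\sigma$ agrees on those polynomials with the point mass at the all-ones vector. Define
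$$
\pi_1=\pi'+\gamma\Bigl([\theta^{\mathbf 1}]-\sum_{u\text{ loose}}(\sigma\otimes\sigma)(u)\,[\theta^u]\Bigr),
$$
where $[\cdot]$ denotes a point mass and $\mathbf 1=(1,\dots,1)$. This is a probability distribution with mass at least $\gamma$ at $\theta^{\mathbf 1}$. As $\theta^u$ is linear in $u$, the distributions $\pi_1$ and $\pi'$ have the same moments of order below $q$. By (12), $\|\pi_1-\pi'\|_*^2\le C(m\eta^2)^q$. The assumption $m\ge n^{1/5}$ means $m^4\ge K$, so
$$
N\|\pi_1-\pi_0\|_*^2\le CK\bigl((m\eta^2)^q+\eta^8\bigr)\le C(c_0^q+c_0^4)\le1/100
$$
for small $c_0$.

It remains to bound the error of any $g\in\mathcal M_m$ at a block equal to $\theta^{\mathbf 1}$. If $g$ lacks a boundary at either end of the block, the two positions around that end contribute at least $1/8$. Otherwise $g$ has at most $2q$ segments in the block, and hence at most $2q-1$ boundaries inside it. With $d=\lfloor m/2\rfloor$, the $2q$ intervals $(t_i-d,t_i+d]$ pairwise share at most one position. So $g$ is constant on one of them, at a cost of at least $\eta^2d/2$.

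In both cases the cost is at least $cK^{-1/q}$, and distinct blocks use distinct positions. For large $K$, at least $\gamma N/2$ blocks equal $\theta^{\mathbf 1}$, with probability at least $9/10$. Lemma 6 gives $D(n,m,m)\ge cK^{1-1/q}\ge cK^{1-\delta}$. □

## 5 Conclusion

We determined, up to constant factors, the resolution at which a mosaic with a minimum segment length can be refuted, when the alternative is separated from mosaics with a fixed fraction of that length. The optimal test runs in linear time and needs no segment classes or prior on segmentations. For $m\ge n^{3/8}$, it detects departures of the same order as a test of a single, fully specified profile.

Three limitations remain. For the exact cutoff $m'=m$, Theorem 3 determines the exponent only when $m\ge n^{1/5}$. Our constants are not optimized, so the threshold would need numerical calibration before use on a genome. Finally, like the model of [6], our hypothesis assumes independent letters and exactly constant levels within segments, and a rejection speaks against these assumptions jointly with the minimum length. A test that tolerates short-range dependence and bounded variation within segments would be the natural next step.
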